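# Coresets for Decision Trees of Signals, One Axis at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-segmentation of an $n\times m$ matrix divides its $N=nm$ positions into $k$ axis-parallel rectangles and predicts one real value on each. Decision trees with $k$ leaves are a special case. A $(k,\varepsilon)$-coreset is a small weighted summary of the matrix from which the squared loss of *every* $k$-segmentation can be recovered within a factor of $1\pm\varepsilon$. Jubran, Sanches, Newman and Feldman proved that a coreset of size $(k\log N)^{O(1)}/\varepsilon^4$ can be computed deterministically in $O(kN)$ time.

We give a short proof of their theorem, with size $O(k^2/\varepsilon^4)$ and time $O(N)$. It consists of a single one-dimensional lemma, applied first to the rows and then to the columns.

## 1 Introduction

Fitting a decision tree means comparing the losses of many candidate trees on the same data. When the data is a large matrix, such as an image, one would like to compress it once and make all the comparisons on the compressed version.

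### 1.1 Coresets

A coreset is such a compression, with a relative error guarantee that holds for all candidates at once.

**Why coresets?** If all losses are preserved within $1\pm\varepsilon$, then minimizing the estimated loss over any family of candidates gives a $\frac{1+\varepsilon}{1-\varepsilon}$-approximation on the original data. One summary thus serves every depth limit or other constraint on the tree.

### 1.2 Coresets for decision trees and their generalization

We work in the setting of [5]. Let $[n]=\{1,\dots,n\}$ and $A=[n]\times[m]$. An *$n\times m$ signal* is a set $D\subseteq A\times\mathbb R$ that contains exactly one pair $(x,y)$ for each position $x\in A$.

**Definition 1 ($k$-segmentation and loss).** A function $s:A\to\mathbb R$ is a *$k$-segmentation* if $A$ can be partitioned into at most $k$ axis-parallel rectangles $R_r$ such that $s$ takes a single value $c_r$ on each $R_r$. It is specified by these values and the corners of the rectangles. Its *loss* is
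$$\ell(D,s)=\sum_{(x,y)\in D}(s(x)-y)^2 .$$

**Definition 2 (Coreset [5, Definition 3]).** Let $C$ be an ordered list of points of $A\times\mathbb R$ with weights $u:C\to[0,\infty)$. The pair $(C,u)$ is a *$(k,\varepsilon)$-coreset* for $D$ if, given only $(C,u)$ and a $k$-segmentation $s$, one can compute $\ell(D,s)$ within a factor of $1\pm\varepsilon$, in time depending only on $|C|$ and $k$.

**Previous work.** Rosman et al. [6] constructed segmentation coresets for vector-valued signals indexed by a line. Jubran et al. [5, Theorem 8] handled matrices, and we know of no simpler proof of their theorem in the literature. Their argument has four stages:

1. A bi-criteria approximation estimates the optimal loss, through a case analysis of heavy rows and columns.
2. The estimate guides a two-dimensional balanced partition into blocks of small variance, few of which are intersected by any query.
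3. Carathéodory's theorem compresses each block.
4. A smoothing argument bounds the error on the intersected blocks.

Substituting their parameters gives size $O(k^{19}\log^5 N/\varepsilon^4)$.

In a separate line of work, Acharya et al. [1] computed near-optimal one-dimensional histograms by repeatedly merging adjacent intervals. Diakonikolas, Li and Voloshinov [3] developed a multidimensional version for regression under random noise. These results bound the error of one fitted model, whereas a coreset must preserve the loss of every model.

### 1.3 Our Contribution

This paper provides:

**(i):** A self-contained proof of the main theorem of [5], by a different deterministic construction; see Theorem 5. The only outside result used is linear-time selection.

**(ii):** Better bounds from the same proof. The size no longer depends on $N$, and the construction time no longer depends on $k$.

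The output has the same form as in [5]: a partition into blocks, each represented by a constant number of weighted points at its corners. The query time is also the same, $O(k|C|)$.

### 1.4 Technique: average the rows, then the columns

Read from top to bottom, a $k$-segmentation is a sequence of row vectors that changes at most $k$ times. Using only this property, we group the rows of the input into $O(k/\varepsilon^2)$ strips and replace each row by the mean row of its strip. Up to a small relative error, this lowers the loss of every query by the same known amount.

The averaged matrix is again an $n\times m$ signal, so the same step applies to its columns. What remains is constant on the blocks of a small grid. We never need to estimate the optimal loss, count the blocks that a query intersects, or bound their variances.

**Sources of the ideas.** The merging rule, its running-time analysis and the charging argument behind (5) below come from Acharya et al. [1]. We reprove them for vectors. Being exact on the pieces that a query leaves whole, and paying only for the others, is the principle of [5, 6]. Replacing data by a projection plus an additive constant follows Feldman, Schmidt and Sohler [4]. What we add is that the merging rule gives such a projection for all segmentations at once, and that two applications of it settle the two-dimensional problem.

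### 1.5 Preliminaries

We identify $D$ with its matrix $Y$ of labels and $s$ with its matrix $S$ of values. Norms and inner products are Euclidean (Frobenius for matrices), so $\ell(D,s)=\|Y-S\|^2$. We write $Y_i$ for the $i$th row, and $Y_I$ for the submatrix with rows in $I$.

A *strip* is a nonempty interval $I\subseteq[n]$. Its *mean* and *cost* with respect to $Y$ are
$$\mu_I=\frac1{|I|}\sum_{i\in I}Y_i,\qquad v(I)=\sum_{i\in I}\|Y_i-\mu_I\|^2=\sum_{i\in I}\|Y_i\|^2-|I|\,\|\mu_I\|^2 .$$
A matrix $M$ *splits* $I$ if its rows $M_i$, $i\in I$, are not all equal. Since $\sum_{i\in I}(Y_i-\mu_I)=0$, a matrix $M$ that does not split $I$ satisfies
$$\sum_{i\in I}\langle Y_i-\mu_I,\,M_i\rangle=0\qquad\text{and}\qquad v(I)\le\|Y_I-M_I\|^2. \tag{1}$$

As in [5], operations on real numbers take unit time. We use the fact that the $t$ largest of $p$ numbers can be found deterministically in $O(p)$ time, for any $t\le p$ [2].

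**Paper organization.** Section 2 presents the one-dimensional step. Section 3 builds the coreset from it, and Section 4 concludes. The full proofs are in Appendices A and B.

## 2 Row Merging

The following is the only geometric fact that we need.

**Observation 3.** *A $k$-segmentation $S$ splits at most $k$ strips in any family of disjoint strips.*

*Proof.* A split strip contains an index $i$ with $S_{i,j}\ne S_{i+1,j}$ for some $j$. Then $i$ is the last row of the rectangle that contains $(i,j)$. At most $k$ indices are last rows of rectangles. ∎

**Overview of Algorithm 1.** The algorithm merges adjacent strips in pairs, but in every round it skips the $t$ most expensive merges. Each merge that it does perform is therefore no more expensive than $t$ disjoint strips, and any query pays the full cost of all but $k$ of those.

> **Algorithm 1:** MERGE-ROWS$(Y,t)$
>
> **Input:** A matrix $Y\in\mathbb R^{n\times m}$ and an integer $t\ge1$.
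>
> **Output:** A partition $\mathcal I$ of $[n]$ into strips, and the averaged matrix $X$.
>
> 1. Set $\mathcal I:=\{\{1\},\dots,\{n\}\}$.
> 2. While $|\mathcal I|>4t$:
>    - Pair the first strip with the second, the third with the fourth, and so on. An odd last strip stays as it is. Call the union of a pair a *candidate*.
>    - Mark the $t$ candidates of largest cost $v$, breaking ties arbitrarily.
>    - For each unmarked candidate, replace its two strips in $\mathcal I$ by their union.
> 3. Set $X_i:=\mu_I$ for every $I\in\mathcal I$ and $i\in I$.
> 4. Return $(\mathcal I,X)$.

**Lemma 4.** *Let $k\ge1$ be an integer, let $\delta\in(0,1/2]$, and let $t\ge k+k/\delta^2$ be an integer. Then* MERGE-ROWS$(Y,t)$ *runs in $O(nm)$ time and returns $(\mathcal I,X)$ with $|\mathcal I|\le4t$, such that every $k$-segmentation $S$ satisfies*
$$\Big|\,\|Y-X\|^2+\|X-S\|^2-\|Y-S\|^2\,\Big|\le3\delta\,\|Y-S\|^2. \tag{2}$$

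## 3 Coreset Construction

**Overview of Algorithm 2.** We run Algorithm 1 on the input, and then on the transpose of the result. The two partitions form a grid. Each block of the grid is stored as two points, whose positions give its extent and whose labels give its mean and variance.

> **Algorithm 2:** GRID-CORESET$(D,k,\varepsilon)$
>
> **Input:** An $n\times m$ signal $D$ with matrix $Y$, an integer $k\ge1$, and $\varepsilon\in(0,1)$.
>
> **Output:** A $(k,\varepsilon)$-coreset $(C,u)$ for $D$.
>
> 1. Set $t:=k+\lceil81k/\varepsilon^2\rceil$, and let $C$ be the empty list.
> 2. $(\mathcal I,X):=$ MERGE-ROWS$(Y,t)$.
> 3. $(\mathcal J,Z^T):=$ MERGE-ROWS$(X^T,t)$.
> 4. For every block $B=I\times J$ with $I\in\mathcal I$ and $J\in\mathcal J$:
>    - Compute $\mu_B:=\frac1{|B|}\sum_{(i,j)\in B}Y_{ij}$ and $\sigma_B^2:=\frac1{|B|}\sum_{(i,j)\in B}(Y_{ij}-\mu_B)^2$.
>    - Let $C_B$ consist of $\big((\min I,\min J),\,\mu_B-\sigma_B\big)$ and $\big((\max I,\max J),\,\mu_B+\sigma_B\big)$, each with weight $u=|B|/2$.
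>    - Append $C_B$ to $C$.
> 5. Return $(C,u)$.

**Answering a query.** Reading $C$ two points at a time recovers the blocks. For a $k$-segmentation $s$ with rectangles $R_r$ and values $c_r$, we spread the weight of each point evenly over its block and return
$$\tilde\ell(s)=\sum_B\sum_r\frac{|B\cap R_r|}{|B|}\sum_{(a,b)\in C_B}u(a,b)\,(b-c_r)^2. \tag{3}$$
On a block where $s$ is constant, this is the ordinary weighted loss of $C_B$.

**Theorem 5 (Coreset).** *Let $D$ be an $n\times m$ signal with $N=nm$ entries, let $k\ge1$ be an integer, and let $\varepsilon\in(0,1)$. Algorithm 2 deterministically computes, in $O(N)$ time, a pair $(C,u)$ with $|C|\in O(k^2/\varepsilon^4)$ such that*
$$|\tilde\ell(s)-\ell(D,s)|\le\varepsilon\,\ell(D,s)$$
*for every $k$-segmentation $s$. The value $\tilde\ell(s)$ is computed from $(C,u)$ in $O(k|C|)$ time. In particular, $(C,u)$ is a $(k,\varepsilon)$-coreset for $D$.*

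These bounds imply the size $(k\log N)^{O(1)}/\varepsilon^4$ and the time $O(kN)$ of [5, Theorem 8], for all signals and the whole range of parameters considered there.

**Choice of representatives.** The proof uses only that $C_B$ identifies $B$ and has total weight $|B|$, weighted mean $\mu_B$ and weighted variance $\sigma_B^2$. To avoid square roots, and the repeated point in a one-entry block, one may use the labels $\mu_B-\sigma_B^2$ and $\mu_B+1$, with respective weights $|B|/(1+\sigma_B^2)$ and $|B|\sigma_B^2/(1+\sigma_B^2)$. If the labels should be taken from the input, the four-point block representation of [5] serves equally well.

## 4 Conclusions and Future Work

The coreset theorem for decision trees of signals follows from two one-dimensional averaging steps, and the resulting size is independent of the signal. Observation 3 holds along every axis of a tensor, so one pass per axis is the natural extension to higher dimensions. Two questions remain: whether a linear-time construction can reach size $O(k/\varepsilon^2)$ for matrices, and whether a similar reduction exists for losses that lack the orthogonality in (1). We have not evaluated the construction experimentally.

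## A Row Merging

*Proof of Lemma 4.* Fix a $k$-segmentation $S$ and put $L=\|Y-S\|^2$. Expanding the square gives
$$L=\|Y-X\|^2+\|X-S\|^2+2\langle Y-X,\,X-S\rangle, \tag{4}$$
so we need to bound the last term.

**Every strip is cheap.** We claim that
$$v(I)\le\frac{L}{t-k}\qquad\text{for every }I\in\mathcal I. \tag{5}$$
A one-row strip has cost $0$. Any other strip $I$ was an unmarked candidate in some round. The $t$ marked candidates of that round are disjoint, and by Observation 3 at least $t-k$ of them are not split by $S$. By (1), each such candidate $I'$ satisfies
$$v(I)\le v(I')\le\|Y_{I'}-S_{I'}\|^2 .$$
Summing over these candidates proves (5).

**The last term is small.** Let $U$ be the union of the strips of $\mathcal I$ that $S$ splits. There are at most $k$ of them, so (5) gives
$$\|Y_U-X_U\|^2\le\frac{kL}{t-k}\le\delta^2L .$$
By the triangle inequality, $\|X_U-S_U\|\le(1+\delta)\sqrt L$.

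The other strips of $\mathcal I$ are not split by $X-S$, so by (1) they contribute $0$ to $\langle Y-X,X-S\rangle$. The Cauchy–Schwarz inequality now gives
$$2\,|\langle Y-X,\,X-S\rangle|=2\,|\langle Y_U-X_U,\,X_U-S_U\rangle|\le2\delta(1+\delta)L\le3\delta L .$$
Together with (4), this proves (2).

**Size and computational time.** Store $|I|$, $\sum_{i\in I}Y_i$ and $\sum_{i\in I}\|Y_i\|^2$ with each strip. These quantities add under merging and determine $v(I)$ in $O(m)$ time. With linear-time selection, a round that starts with $p$ strips therefore takes $O(pm)$ time. Since $p\ge4t+1\ge5$, the number of strips after the round is
$$\lceil p/2\rceil+t\le\frac{p+1}2+\frac{p-1}4\le\frac{4p}5 .$$
The loop thus ends, with at most $4t$ strips, after total time $O\big(nm\sum_{j\ge0}(4/5)^j\big)=O(nm)$. Initializing the sums and writing $X$ also take $O(nm)$ time. ∎

## B Coreset Construction

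*Proof of Theorem 5.* Fix a $k$-segmentation $s$ with matrix $S$, and put $L=\ell(D,s)=\|Y-S\|^2$.

**The value of the estimate.** The matrix $Z$ is obtained from $Y$ by averaging over row strips and then over column strips, so it equals $\mu_B$ on each block $B$. The innermost sum in (3) equals $|B|\big(\sigma_B^2+(\mu_B-c_r)^2\big)$. Hence
$$\tilde\ell(s)=\sum_B|B|\sigma_B^2+\sum_B\sum_r|B\cap R_r|\,(\mu_B-c_r)^2=\|Y-Z\|^2+\|Z-S\|^2 .$$
The matrix $X-Z$ splits no strip of $\mathcal I$, so $\langle Y-X,X-Z\rangle=0$ by (1). Therefore
$$\tilde\ell(s)=\|Y-X\|^2+\|X-Z\|^2+\|Z-S\|^2. \tag{6}$$

**Approximation error.** The choice of $t$ allows $\delta=\varepsilon/9$ in Lemma 4. Put $L'=\|Y-X\|^2+\|X-S\|^2$. The lemma for $Y$ and $S$ gives
$$|L'-L|\le\frac\varepsilon3L,$$
and in particular $\|X-S\|^2\le L'\le2L$.

The transpose $S^T$ is also a $k$-segmentation. By (6) and the lemma for $X^T$ and $S^T$,
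$$|\tilde\ell(s)-L'|=\Big|\,\|X-Z\|^2+\|Z-S\|^2-\|X-S\|^2\,\Big|\le\frac\varepsilon3\|X-S\|^2\le\frac{2\varepsilon}3L .$$
Adding the two bounds gives $|\tilde\ell(s)-L|\le\varepsilon L$.

**Size and computational time.** We have $|C|=2|\mathcal I||\mathcal J|\le32t^2\in O(k^2/\varepsilon^4)$. The two calls to Algorithm 1 take $O(N)$ time by Lemma 4. Line 4 takes $O(|B|)$ time per block, which is $O(N)$ in total. Finally, each $|B\cap R_r|$ is computed from the corners of $B$ and $R_r$ in constant time, so (3) is evaluated in $O(k|C|)$ time. ∎
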